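# The Dimension Threshold for Root-$n$ Inference in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression is a standard method for prediction and treatment effect estimation when the noise distribution depends on the features. We determine the minimax rate for estimating one coefficient from $n$ observations with $d\le n^{1-\eta}$ sub-Gaussian features. If the conditional noise density is $s$-Hölder with $s\ge1/2$, the rate is $n^{-1/2}+(d/(n\log n))^{(s+1)/2}$. Root-$n$ estimation is therefore possible exactly when $d=O(n^{s/(s+1)}\log n)$. The lower bound holds even in a randomized experiment with Gaussian controls, and we also apply it to sparse models and robust regression.

## 1 Introduction

Learning systems often fit many parameters in order to report a few. The remaining parameters are a nuisance, and estimating them biases the quantities of interest. With $d$ parameters and $n$ observations, this bias is typically of order $d/n$. It overtakes the standard error when $d$ exceeds $\sqrt n$. For smooth losses, bias correction is known to break this *quadratic barrier* (Lin et al., 2024; Chang and Kuchibhotla, 2026). We ask whether it can be broken for quantile regression (Koenker and Bassett, 1978), whose loss has a kink.

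A randomized experiment shows what is at stake. Let $Y$ be an outcome, $T\in\{-1,1\}$ a treatment assigned by a fair coin, and $Z$ a vector of controls. Suppose that the conditional mean and the conditional median of $Y$ are both linear in $(1,T,Z)$. Least squares estimates the effect on the mean without bias, even with many controls. For the median, an error in the coefficients of $Z$ blurs the residuals. If the treatment changes the shape of the noise, the blurring moves the medians of the two arms by different amounts.

Formally, fix $\tau\in(0,1)$ and let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$
Y=X^\top\theta_\star+U,\qquad \mathbb P(U\le0\mid X)=\tau .
$$
The *target* is $v^\top\theta_\star$ for a unit vector $v$. The *nuisance* consists of the rest of $\theta_\star$, the law of $X$, and the law of $U$ given $X$. We study an estimator of the following form.

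> **Deconvolved Newton Meta-Algorithm**
>
> - *Pilot.* Compute an estimate $\theta_0$, and estimate the variance of its error $x^\top(\theta_0-\theta_\star)$ at every $x$.
> - *Score.* Expand a smoothed quantile score around $\theta_0$. Add a term that undoes the blurring caused by the pilot error.
> - *Target.* Take a fixed number of Newton steps, using an independent copy of the iterate in each factor of the expansion.

Our contribution is a pair of matching bounds. Theorem 1 shows that this estimator attains the rate
$$
r_{n,d}:=\frac1{\sqrt n}+\Big(\frac d{n\log n}\Big)^{(s+1)/2},
$$
where $s$ is the smoothness of the noise density. Theorem 2 shows that no estimator does better. Under the usual assumption of a Lipschitz density, the quadratic barrier can be moved to $\sqrt n\log n$ and no further. Smoother densities allow polynomially larger dimensions.

Section 2 gives the estimator, the assumptions and the theorems. Section 3 discusses the rate and earlier work. Section 4 treats treatment effects and robust regression, and Section 5 concludes. The Appendix contains the remaining proofs.

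## 2 Main Results

We begin with notation and the definition of the estimator. We then state the assumptions and the theorems, and outline the proofs.

### 2.1 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The variable $g$ is standard normal, with density $\phi$. For a batch $I$ of observations, $\mathbb E_I$ is the average over $I$. Let $f_x$ be the density of $U$ given $X=x$, and put
$$
G_x(t):=\mathbb P(U\le t\mid X=x)-\tau,\qquad \Sigma:=\mathbb E[XX^\top],\qquad J:=\mathbb E[f_X(0)XX^\top].
$$
Constants may depend on $\tau$, on the parameters $s,B$ of Section 2.2, and on a fixed $\eta\in(0,1/2]$. The symbol $\lesssim$ hides such a constant, and $\lessapprox$ also hides a constant power of $\log n$. Throughout, $n$ is larger than a constant.

We construct the estimator for $n^{1/4}\le d\le n^{1-\eta}$. If $d<n^{1/4}$, we first append independent standard normal features until the dimension is $\lceil n^{1/4}\rceil$, and replace $B$ by $B+2$. Set
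$$
p:=\lceil s\rceil,\quad L:=2p+1,\quad N:=3+\sum_{\ell=0}^{L-1}p^\ell,\quad \sigma:=\sqrt{d/n},\quad h:=\frac{\sigma}{\sqrt{\kappa\log n}} .
$$
Here $\kappa:=\eta/(64NC_1B^6)$, and $C_1=C_1(B)$ is chosen so that $\mathbb P(|X|^2>C_1d)\le e^{-d}$; see (T1) in Appendix C.

**Smoothed score.** We use the Fourier transform $\widehat K(\omega)=\int K(t)e^{-i\omega t}dt$. Fix a real even Schwartz function $K$ such that $\widehat K=1$ on $[-1/2,1/2]$ and $\widehat K=0$ outside $[-1,1]$. Let
$$
K_h(t):=h^{-1}K(t/h),\qquad \psi(t):=\int_{-\infty}^tK_h-\tau .
$$

**Deconvolution kernel.** Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and let $Q(t):=\sum_{j=0}^p t^j\mathrm{He}_j(t)/j!$. This polynomial is even. The generating function of the $\mathrm{He}_j$ gives $e^{t^2/2}-Q(t)=O(|t|^{p+1})$ as $t\to0$.

**Definition 1.** For $\nu\ge0$, define the kernel $M_\nu$ and its primitive $\Lambda_\nu$ by
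$$
\widehat M_\nu(\omega):=\widehat K(h\omega)\big[e^{\nu^2\omega^2/2}-Q(\nu\omega)\big],\qquad \Lambda_\nu(t):=\int_{-\infty}^tM_\nu .
$$

Thus $M_\nu$ is a real Schwartz function whose moments of orders $0,\dots,p$ vanish.

**The estimator.** Split the sample into batches $I_1,\dots,I_N$ of size $m:=\lfloor n/N\rfloor$. Let $\tilde\theta$ be an ordinary quantile regression estimate on $I_1$. Define
$$
\hat J:=\mathbb E_{I_2}[K_h(X^\top\tilde\theta-Y)XX^\top],\qquad \hat\Sigma:=\mathbb E_{I_2}[XX^\top],\qquad A:=\hat J^{-1},
$$
with $A:=0$ if $\hat J$ is singular. The pilot and its estimated error variance are
$$
\theta_0:=\tilde\theta-A\,\mathbb E_{I_3}\big[X(\mathbf 1\{Y\le X^\top\tilde\theta\}-\tau)\big],\qquad
\nu(x)^2:=\frac{\tau(1-\tau)}m\,x^\top A\hat\Sigma Ax\;\mathbf 1\{|x|^2\le C_1d\}.
$$
Write $R:=X^\top\theta_0-Y$. For a batch $I$ and vectors $\delta^1,\dots,\delta^p$, define the Newton step
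$$
\Psi_I(\delta^1,\dots,\delta^p):=\delta^1-A\,\mathbb E_I\Big[X\Big\{\Lambda_{\nu(X)}(R)+\sum_{j=0}^p\frac{\psi^{(j)}(R)}{j!}\prod_{i=1}^jX^\top\delta^i\Big\}\Big].\tag{1}
$$
Let $\Delta_0:=0$. To compute $\Delta_\ell$, compute $p$ copies of $\Delta_{\ell-1}$ on disjoint sets of batches, and apply (1) to them with one further batch. Then $\Delta_L$ uses each of $I_4,\dots,I_N$ once.

The estimator $\hat\theta$ is the average of $\theta_0+\Delta_L$ over the $N$ cyclic relabelings of the batches. It does not depend on $v$. Computing it takes linear programs, matrix inversions and one-dimensional integrals.

### 2.2 Assumptions

The first assumption concerns the design. It allows an intercept, and the law of $X$ need not be known.

**Assumption 1 (Sub-Gaussian design).** For some $B\ge1$, we have $\Sigma\succeq B^{-1}I_d$ and $\mathbb E\exp((w^\top X)^2/B^2)\le2$ for every unit vector $w$.

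The second assumption asks for smoothness of $f_x(t)$ in $t$. The dependence on $x$ need only be measurable.

**Assumption 2 (Hölder density).** Let $s\ge1/2$ and $p=\lceil s\rceil$. For every $x$, we have $f_x(0)\ge B^{-1}$, the functions $f_x,\dots,f_x^{(p-1)}$ are bounded by $B$, and
$$
|f_x^{(p-1)}(t)-f_x^{(p-1)}(t')|\le B|t-t'|^{s-p+1}\quad\text{for all }t,t'.
$$

The case $s=1$ is the Lipschitz condition common in the literature. We write $\mathcal P_d$ for the class of laws satisfying both assumptions.

### 2.3 Main Results

The first result is a linear expansion with the influence function of ordinary quantile regression.

**Theorem 1 (Upper bound).** *There are constants $c,C>0$ with the following property. For $d\le n^{1-\eta}$, every law in $\mathcal P_d$ and every unit vector $v$, with probability at least $1-n^{-c}$,*
$$
\Big|v^\top(\hat\theta-\theta_\star)-\frac1n\sum_{i=1}^nv^\top J^{-1}X_i(\tau-\mathbf 1\{U_i\le0\})\Big|\le C\Big(\frac d{n\log n}\Big)^{(s+1)/2}+n^{-1/2-c}.
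$$

The second result matches it, including the logarithm.

**Theorem 2 (Lower bound).** *There are $B_0,c>0$, depending only on $s$ and $\tau$, such that for $B\ge B_0$, $3\le d\le n$ and every estimator $\hat t$,*
$$
\sup_{\mathbb P\in\mathcal P_d}\mathbb P\big(|\hat t-\theta_{\star,2}|\ge c\,r_{n,d}\big)\ge\frac14 .
$$
*This remains true if it is known that $X=(1,T,Z)$, with $T$ a uniform sign independent of $Z\sim\mathcal N(0,I_{d-2})$, and that the coefficient vector of $Z$ has norm at most $2\sqrt{d/n}$.*

Appending irrelevant features does not make the problem easier, so the lower bound for $d=n$ also applies to $d>n$. The two theorems give the threshold.

**Corollary 3 (Threshold).** *Let $B\ge B_0$. A coefficient can be estimated with error $O_{\mathbb P}(n^{-1/2})$, uniformly over $\mathcal P_d$, if and only if $d=O(n^{s/(s+1)}\log n)$. If $d=o(n^{s/(s+1)}\log n)$, then*
$$
\frac{\sqrt n\,v^\top(\hat\theta-\theta_\star)}{\sqrt{\tau(1-\tau)\,v^\top A\hat\Sigma Av}}\ \Longrightarrow\ \mathcal N(0,1).
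$$

The last claim follows from Theorem 1, Lyapunov's central limit theorem, and the consistency of $A$ and $\hat\Sigma$ in Proposition 4 below.

We now outline the proof of Theorem 1. Put
$$
\varepsilon:=n^{-\eta/4},\quad \Gamma:=\varepsilon^{-1/8},\quad \delta_\star:=\theta_\star-\theta_0,\quad \xi:=J^{-1}\mathbb E_{I_3}[X(\mathbf 1\{U\le0\}-\tau)].
$$
Both $\sigma^{1/2}$ and $d^{-1/2}$ are at most $\varepsilon$. We first show that the pilot error is close to an average of independent vectors.

**Proposition 4.** *With probability at least $1-n^{-c}$,*
$$
\|A-J^{-1}\|+\|\hat\Sigma-\Sigma\|\lessapprox\sigma^{1/2},\qquad |\xi|+|\delta_\star|\lesssim\sigma,\qquad|\delta_\star-\xi|\le\sigma^{5/4}.
$$

Given the first three batches, the mean of $\Psi_I(\delta,\dots,\delta)$ has the form $\Psi(\delta):=\delta-AF(\delta)$, where $F$ is the population version of the average in (1). The bias is governed by $b:=F(\delta_\star)$.

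Taylor expansion alone would leave a bias of order $\sigma^{s+1}$. However, for two independent features $X$ and $X'$, the errors $X^\top\xi$ and $X'^\top\xi$ are nearly independent Gaussian variables. The pilot error therefore acts like Gaussian measurement error, which $M_\nu$ removes up to frequencies of order $1/h$.

**Proposition 5.** *For each unit vector $v$, with probability at least $1-n^{-c}$,*
$$
|b|\lessapprox\Gamma\sigma^{s+1},\qquad |v^\top J^{-1}b|\lesssim h^{s+1}.
$$

The step (1) is affine in each argument, so independent copies keep the recursion free of further bias.

**Proposition 6.** *Condition on the first three batches, and suppose that the conclusions of Propositions 4 and 5 hold. Then*
$$
v^\top(\Delta_L-\delta_\star)=v^\top J^{-1}\mathbb E_I[X(\tau-\mathbf 1\{U\le0\})]+O(h^{s+1})+\zeta,\qquad \mathbb E\zeta^2\le\varepsilon/n,
$$
*where $I$ is the batch used in the last step.*

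For Theorem 2, we show that frequencies above a constant multiple of $1/h$ cannot be recovered. Let $k:=d-2$. For $\beta\in\mathbb R^k$ and an odd function $a$ with $|a|\le1/2$, let $\mathbb P_{\beta,a}$ be the law with $X=(1,T,Z)$ as in Theorem 2 and
$$
Y=Z^\top\beta+u,\qquad u\mid T,Z\ \text{ has density }\ \phi(u)\,(1+Ta(u)).\tag{2}
$$

**Proposition 7.** *Let $40\le k\le n$ and $\Omega:=\sqrt{160\,n\log n/k}$. Suppose that $a$ is real and odd, and that*

1. *$a(u)=\int e^{i\omega u}\mu(d\omega)$ for a complex measure $\mu$ on $\{|\omega|\ge\Omega\}$ of total variation at most $1/2$;*
2. *$\mathbb E[a(g)^2]\le k/(8n)$.*

*Then every test of $\{\mathbb P_{\beta,0}:|\beta|\le2\sqrt{k/n}\}$ against $\{\mathbb P_{\beta,a}:|\beta|\le2\sqrt{k/n}\}$ from $n$ observations has worst-case error probability at least $1/4$.*

An oscillation of width $\Omega^{-1}$ and height $\Omega^{-s}$ meets these conditions. Placed at the quantile, it moves the quantile by an amount of order $\Omega^{-(s+1)}$.

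## 3 Discussion

| Problem | Source | Dimension for root-$n$ estimation |
|---|---|---|
| Quantile regression | He and Shao (2000); Pan and Zhou (2021) | $n^{1/3}$ suffices |
| Smoothed quantile regression, $s=1$ | He et al. (2023) | $n^{3/8}$ suffices |
| Thrice differentiable estimating equations | Lin et al. (2024) | $n^{2/3}$ suffices |
| Misspecified least squares | Chang and Kuchibhotla (2026) | $n$ suffices |
| Quantile regression, $s\ge1/2$ | Corollary 3 | threshold is $n^{s/(s+1)}\log n$ |
| Huber regression | Proposition 8 | $O((n\log n)^{3/5})$ is necessary |
| Log-cosh regression | Proposition 8 | $O(n/\log n)$ is necessary |

*Table 1: Admissible growth of $d$. The first four rows omit logarithmic and $o(1)$ factors, and each holds under the assumptions of its source.*

**Convergence rate and smoothness.** The population quantile score has smoothness $s+1$. For the worst functional of that smoothness in a Gaussian shift model, the minimax rate is $n^{-1/2}+(d/n)^{(s+1)/2}$ (Koltchinskii and Zhilova, 2021). That lower bound uses a specially constructed functional, so it does not decide the question for a given regression problem. Our results show that quantile regression has the same exponent, with $n$ replaced by $n\log n$ in the second term. Similar logarithmic gains occur in the estimation of $\ell_1$ norms (Lepski et al., 1999; Cai and Low, 2011).

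**Regression with many features.** Bai et al. (2021) showed that ordinary quantile regression has a coverage bias of order $d/n$. Orthogonal scores remove the first-order effect of the nuisance, but leave a remainder that is quadratic in its error (Belloni et al., 2015; Chernozhukov et al., 2018). For noise that depends arbitrarily on the features, we know of no earlier root-$n$ guarantee for quantile regression beyond $d=\sqrt n$. We also know of no earlier lower bound showing that such a restriction binds every estimator.

When the noise is independent of a Gaussian design, robust regression estimates individual coefficients at the root-$n$ rate even for $d$ proportional to $n$ (El Karoui et al., 2013). Theorem 2 shows how much this relies on independence. In our construction, the noise densities of the two arms differ by a factor of $1+o(1)$.

**Debiasing and deconvolution.** Several ingredients of the estimator are known. Smoothing goes back to Horowitz (1998), the matrix $\hat J$ is due to Powell (1991), and the relabeling is cross-fitting (Chernozhukov et al., 2018). Estimating Taylor terms from independent observations underlies higher-order influence functions (Robins et al., 2008) and the estimators of Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026).

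Deconvolution kernels are due to Stefanski and Carroll (1990), and Wang et al. (2012) corrected the quantile loss for measurement error. Here the features are observed exactly, and what we deconvolve is the error of the pilot. High-frequency alternatives appear in deconvolution lower bounds (Fan, 1991) and in computational lower bounds (Bruna et al., 2021). Our residual errors all come from a single vector and are dependent. Lemma 10 reduces them to independent errors.

## 4 Applications and Examples

### 4.1 Quantile Treatment Effects

Let $X=(1,T,Z)$, and suppose that the treatment $T\in\{-1,1\}$ is unconfounded given $Z$, with overlap. Then $2\theta_{\star,2}$ is the difference between the conditional $\tau$-quantiles of the two potential outcomes. Under Assumptions 1 and 2, Corollary 3 gives valid confidence intervals for it without a model for the propensity score. The admissible range is $d=o(\sqrt n\log n)$ for $s=1$ and $d=o(n^{2/3}\log n)$ for $s=2$. By Theorem 2, randomizing the treatment and knowing the law of the controls do not move the threshold.

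**Remark 1.** Suppose that there are many controls, of which at most $k$ have nonzero coefficients. Theorem 2 applies even if the support is revealed. For $s=1$, root-$n$ estimation therefore requires $k=O(\sqrt n\log n)$. In Gaussian linear regression with a known design covariance, nearly linear sparsity is allowed (Javanmard and Montanari, 2018). No analogous result holds for quantile regression under Assumption 2 with $s=1$.

### 4.2 Robust Regression

Proposition 7 does not involve the quantile loss, so it applies to other losses. Let $\rho$ be the Huber loss, with $\rho'(t)=\max\{-1,\min\{t,1\}\}$, or the log-cosh loss, with $\rho'=\tanh$. Let $\theta^\rho$ minimize $\mathbb E\rho(Y-X^\top\theta)$.

**Proposition 8.** *Over the laws (2) with $|\beta|\le2\sqrt{d/n}$, every estimator of $\theta_2^\rho$ has, in the worst case and with probability at least $1/4$, an error of at least*

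1. *$c\,(d/n)^{5/4}(\log n)^{-3/4}$ for the Huber loss, if $\sqrt n\le d\le n/\log^2n$;*
2. *$c\sqrt{d/n}\,\exp(-C\sqrt{n\log n/d})$ for the log-cosh loss, if $\sqrt n\le d\le n$.*

The proof is in Appendix B.

**Remark 2.** Lin et al. (2024) note that their smoothness conditions exclude the Huber loss. By the first bound, no estimator extends their range $d\ll n^{2/3}$ to that loss without further assumptions on the noise. The second bound is $n^{-o(1)}$ whenever $d\log n/n\to\infty$. Hence $d=o(n)$ is not sufficient for root-$n$ estimation, even with a fixed real-analytic loss.

## 5 Conclusion

We found the minimax rate for a coefficient in linear quantile regression and the exact order of the largest dimension that permits root-$n$ estimation. Both bounds come from one effect: the unknown coefficients blur the residuals at scale $\sqrt{d/n}$, and this blurring can be undone only down to scale $\sqrt{d/(n\log n)}$. Our estimator uses knowledge of $s$ and $B$, and its constants are not optimized. We leave open the rate for $s<1/2$ or $d=n^{1-o(1)}$, and upper bounds matching Proposition 8.

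## References

- Y. Bai, S. Mei, H. Wang, and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. *NeurIPS*, 2021.
- A. Belloni, V. Chernozhukov, and K. Kato. Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. *Biometrika*, 2015.
- J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
- V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
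- J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.
- X. He, X. Pan, K. M. Tan, and W.-X. Zhou. Smoothed quantile regression with large-scale inference. *Journal of Econometrics*, 2023.
- X. He and Q.-M. Shao. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 2000.
- J. Horowitz. Bootstrap methods for median regression models. *Econometrica*, 1998.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 2018.
- R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 1978.
- V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.
- V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'IHP, Probabilités et Statistiques*, 2021.
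- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
- X. Pan and W.-X. Zhou. Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Information and Inference*, 2021.
- J. Powell. Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, 1991.
- J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
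- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. J. Wang, L. Stefanski, and Z. Zhu. Corrected-loss estimation for quantile regression with covariate measurement errors. *Biometrika*, 2012.

---

Appendix A proves the upper bound and Appendix B proves the lower bounds. Appendix C states the standard facts (T1)–(T5) and a Gaussian comparison lemma.

## A Proof of Theorem 1

By Assumption 1 and Hölder's inequality, a fixed moment of a product of linear forms $w_i^\top X$ is bounded by a constant times the corresponding product of powers of the $|w_i|$. We use this repeatedly. We also use $J\succeq B^{-2}I_d$, $\|\Sigma\|\le B^2$, and $h\le\sigma\lessapprox h$.

**Kernel estimates.** Assumption 2 gives $|f_x(t)-f_x(t')|\le B|t-t'|^{1/2}$ and
$$
\Big|G_x(t+z)-\sum_{j=0}^pG_x^{(j)}(t)\frac{z^j}{j!}\Big|\le B|z|^{s+1}.\tag{3}
$$
Let $G_{x,h}:=K_h*G_x$. By Fubini's theorem,
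$$
\mathbb E[\psi^{(j)}(z-U)\mid X=x]=G_{x,h}^{(j)}(z),\qquad \mathbb E[\Lambda_\nu(z-U)\mid X=x]=(M_\nu*G_x)(z).
$$
The kernel $K$ has integral one, and all its higher moments vanish. Using $G_x(0)=0$, (3), and the $1/2$-Hölder bound on $f_x$, we get
$$
|G_{x,h}(0)|\lesssim h^{s+1},\qquad |G_{x,h}'(z)-f_x(0)|\lesssim(h+|z|)^{1/2},\qquad |G_{x,h}^{(j)}|\lesssim h^{3/2-j}\quad(j\ge2).\tag{4}
$$
For $j\ge p+1$, the kernel $K_h^{(j)}$ annihilates polynomials of degree $p$. Hence (3) also gives
$$
|G_{x,h}^{(j)}|\lesssim h^{s+1-j}\quad(j\ge p+1).\tag{5}
$$
Since $f_x\le B$,
$$
\begin{aligned}
\mathbb E[(\psi(z-U)-\mathbf 1\{U\le0\}+\tau)^2\mid X]&\lesssim h+|z|,\\
\mathbb E[\psi^{(j)}(z-U)^2\mid X]&\lesssim h^{1-2j}\quad(j\ge1).
\end{aligned}\tag{6}
$$

**Control of the pilot.**

*Proof of Proposition 4. Step 1.* The population excess quantile loss at $\theta_\star+\delta$ is
$$
\mathbb E\int_0^{X^\top\delta}G_X(t)\,dt\ge\frac{|\delta|^2}{2B^2}-C|\delta|^{5/2}.
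$$
Let $r=C_2\sigma$. Apply (T2) and (T1) with moment order $\lceil\log n\rceil\le d$, followed by Markov's inequality. With probability at least $1-1/n$, the empirical excess loss on $I_1$ is within $Cr\sigma$ of its mean for all $|\delta|\le r$, where $C$ does not depend on $C_2$. For large $C_2$, it is therefore positive on the sphere $|\delta|=r$. Convexity gives $|\tilde\theta-\theta_\star|\le C_2\sigma$.

*Step 2.* Condition on such a $\tilde\theta$. By (4), $\|\mathbb E\hat J-J\|\lesssim\sigma^{1/2}$. Truncate the summands of $\hat J$ to $|X|^2\le C_1d$. This changes $\hat J$ with probability at most $ne^{-d}$, and changes its mean by $O(h^{-1}e^{-d/2})$.

The truncated summands have norm $O(d/h)$. By (6), their second moments have norm $O(d/h)$ as well. By (T3), the deviation from the mean is at most a constant times
$$
\sqrt{\frac{d\log n}{nh}}+\frac{d\log n}{nh}\lessapprox\sigma^{1/2}
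$$
with probability at least $1-1/n$. The same argument gives $\|\hat\Sigma-\Sigma\|\lessapprox\sigma$. Let $\mathcal A$ be the event that the bounds of Steps 1 and 2 hold. It depends only on $I_1$ and $I_2$, and on it $\|A-J^{-1}\|\lessapprox\sigma^{1/2}$.

*Step 3.* Condition on $I_1,I_2$, and assume $\mathcal A$. Let $S(\theta):=\mathbb E_{I_3}[X(\mathbf 1\{Y\le X^\top\theta\}-\tau)]$ and $\tilde\delta:=\tilde\theta-\theta_\star$. Then
$$
\delta_\star-\xi=(AJ-I_d)\tilde\delta+A\{S(\tilde\theta)-S(\theta_\star)-J\tilde\delta\}+(A-J^{-1})S(\theta_\star).
$$
The vector in braces has a mean of norm $O(\sigma^{3/2})$. The trace of its covariance is at most $Bm^{-1}\mathbb E[|X|^2|X^\top\tilde\delta|]\lesssim\sigma^3$. Also, $\mathbb E|S(\theta_\star)|^2\lesssim\sigma^2$.

It follows that $\mathbb E|\delta_\star-\xi|^2\lessapprox\sigma^3$, so $|\delta_\star-\xi|>\sigma^{5/4}$ has probability $\lessapprox\sigma^{1/2}$. Finally, (T1) gives $|\xi|\lesssim\sigma$ with probability at least $1-e^{-d}$. $\square$

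**Control of the bias.** Since $R=-X^\top\delta_\star-U$, we have
$$
F(\delta)=\mathbb E\Big[X\Big\{(M_{\nu(X)}*G_X)(-X^\top\delta_\star)+\sum_{j=0}^pG_{X,h}^{(j)}(-X^\top\delta_\star)\frac{(X^\top\delta)^j}{j!}\Big\}\Big],\tag{7}
$$
where the expectation is over a fresh $X$. Define
$$
D_x(z):=(M_{\nu(x)}*G_x)(-z)+\sum_{j=0}^pG_{x,h}^{(j)}(-z)\frac{z^j}{j!}-G_{x,h}(0).
$$
Then
$$
b=\mathbb E[XG_{X,h}(0)]+\mathbb E[XD_X(X^\top\delta_\star)].\tag{8}
$$

**Lemma 9.** *On $\mathcal A$, for every $x$,*

1. *$\mathbb E_g D_x(\nu(x)g)=0$;*
2. *$|D_x^{(j)}(z)|\lessapprox\Gamma\sigma^{s+1-j}(1+|z|/\sigma)^{p+1}$ for $0\le j\le3$;*
3. *$\int\Lambda_{\nu(x)}^2\lessapprox\Gamma^2\sigma$.*

*Proof.* Write $\nu=\nu(x)$. The map
$$
G\mapsto\mathbb E_g\Big[(M_\nu*G)(-\nu g)+\sum_{j=0}^p(K_h*G)^{(j)}(-\nu g)\frac{(\nu g)^j}{j!}\Big]
$$
on bounded functions is integration against an integrable function. It is therefore determined by its values at $G(t)=e^{i\omega t}$. Differentiating $\mathbb Ee^{-itg}=e^{-t^2/2}$ gives
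$$
\mathbb E[(itg)^je^{-itg}]=t^j\mathrm{He}_j(t)e^{-t^2/2}.
$$
So the value of the map at $e^{i\omega t}$ is
$$
e^{-\nu^2\omega^2/2}\big[\widehat M_\nu(\omega)+\widehat K(h\omega)Q(\nu\omega)\big]=\widehat K(h\omega).
$$
The map is thus $G\mapsto(K_h*G)(0)$, which proves the first claim.

On $\mathcal A$ we have $\|A\|,\|\hat\Sigma\|\le2B^2$, so $\nu^2\le4NC_1B^6\sigma^2$. The choice of $\kappa$ gives $e^{\lambda^2/2}\le\Gamma$ for $\lambda:=\nu/h$. Write $M_\nu(t)=h^{-1}M^\circ(t/h)$. The transform
$$
\widehat{M^\circ}(\omega)=\widehat K(\omega)[e^{\lambda^2\omega^2/2}-Q(\lambda\omega)]
$$
is supported in $[-1,1]$, and each of its derivatives of fixed order is $\lessapprox\Gamma$. Hence each fixed Schwartz seminorm of $M^\circ$ is $\lessapprox\Gamma$. Since $\int M^\circ=0$, the third claim follows by scaling.

The function $M^\circ$ and its derivatives annihilate polynomials of degree $p$. By (3),
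$$
|(M_\nu*G_x)^{(j)}|\lessapprox\Gamma h^{s+1-j}.
$$
The rest of $D_x(z)$ vanishes at $z=0$, and its derivative telescopes to $-G_{x,h}^{(p+1)}(-z)z^p/p!$. By (5), its $j$th derivative is $O(h^{s+1-j}(1+|z|/h)^{p+1})$. This proves the second claim. $\square$

*Proof of Proposition 5.* By (4), the first term of (8) has norm $O(h^{s+1})$. When $|\delta_\star|\lesssim\sigma$, Lemma 9 bounds the inner product of the second term with any unit vector by $\lessapprox\Gamma\sigma^{s+1}$. This proves the bound on $|b|$.

For the second bound, condition on $I_1,I_2$ and assume $\mathcal A$. This fixes the functions $D_x$ and leaves the law of $\xi$ unchanged. Put $w:=J^{-1}v$ and
$$
W(\delta):=\mathbb E_X[(w^\top X)D_X(X^\top\delta)].
$$
On the event of Proposition 4, Lemma 9 with $j=1$ gives
$$
|W(\delta_\star)-W(\xi)|\lessapprox\Gamma\sigma^s|\delta_\star-\xi|\le\Gamma\sigma^{s+1}\varepsilon^{1/2}.\tag{9}
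$$
With $X'$ an independent copy of $X$,
$$
\mathbb EW(\xi)^2=\mathbb E\big[(w^\top X)(w^\top X')\,H(X,X')\big],\qquad H(x,x'):=\mathbb E_\xi[D_x(x^\top\xi)D_{x'}(x'^\top\xi)].
$$

Suppose first that $|x|^2,|x'|^2\le C_1d$. The pair $(x^\top\xi,x'^\top\xi)/\sigma$ is a sum of $m$ independent centered vectors with sub-Gaussian norm $O(m^{-1/2})$. We have $\operatorname{Cov}(\xi)=\tau(1-\tau)V/m$ with $V:=J^{-1}\Sigma J^{-1}$. So the covariance of the pair differs from $\operatorname{diag}(\nu(x)^2,\nu(x')^2)/\sigma^2$ by $\lessapprox\sigma^{1/2}+|x^\top Vx'|/d$.

Under the Gaussian law with this diagonal covariance, the function $(y,y')\mapsto D_x(\sigma y)D_{x'}(\sigma y')$ has mean zero by Lemma 9. Lemma 11 then gives
$$
|H(x,x')|\lessapprox\Gamma^2\sigma^{2s+2}\big(n^{-1/2}+\sigma^{1/2}+|x^\top Vx'|/d\big).
$$
For all other pairs, Lemma 9 gives
$$
|H(x,x')|\lessapprox\Gamma^2\sigma^{2s+2}\big(1+(|x|+|x'|)/\sqrt d\big)^{2p+2},
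$$
and these pairs have probability at most $2e^{-d}$.

Since $\mathbb E(X^\top VX')^2=\operatorname{tr}(V\Sigma V\Sigma)\lesssim d$, the Cauchy–Schwarz inequality yields $\mathbb EW(\xi)^2\lessapprox\Gamma^2\sigma^{2s+2}\varepsilon$. Thus $|W(\xi)|\le\Gamma\sigma^{s+1}\varepsilon^{1/4}$, except with probability $\lessapprox\varepsilon^{1/2}$. Together with (9), this gives $|W(\delta_\star)|\lessapprox\sigma^{s+1}\varepsilon^{1/8}$. For large $n$ we conclude that $|W(\delta_\star)|\le h^{s+1}$, and (8) completes the proof. $\square$

**Control of the recursion.**

*Proof of Proposition 6.* All expectations are conditional on the first three batches.

*Step 1: the mean.* Let $\bar\Delta_\ell:=\mathbb E\Delta_\ell$. The arguments of (1) are independent of each other and of the batch, and (1) is affine in each argument. Hence $\bar\Delta_\ell=\Psi(\bar\Delta_{\ell-1})$.

Consider the ball with center $\delta_\star$ and radius $|\delta_\star|+\sigma\lesssim\sigma$. It contains $\bar\Delta_0=0$. On this ball, (4) and (7) give
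$$
\|\nabla F(\delta)-J\|\lesssim\sigma^{1/2}+\sum_{j=2}^ph^{3/2-j}\sigma^{j-1}\lessapprox\sigma^{1/2}.
$$
So $\Psi$ has Lipschitz constant $\lessapprox\sigma^{1/2}$ there. Also $\Psi(\delta_\star)=\delta_\star-Ab$ and $|Ab|\le\sigma/2$, so $\Psi$ maps the ball into itself. By induction, $|\bar\Delta_\ell-\delta_\star|\lessapprox|b|+\sigma^{1+\ell/2}$ for $\ell\le L$.

Now $\bar\Delta_L-\delta_\star=-Ab+\Psi(\bar\Delta_{L-1})-\Psi(\delta_\star)$, and therefore
$$
|\bar\Delta_L-\delta_\star+J^{-1}b|\lessapprox\sigma^{1/2}|b|+\sigma^{1+L/2}\lessapprox\Gamma\sigma^{s+3/2}\le\varepsilon^{7/8}\sigma^{s+1}.
$$
Proposition 5 gives $|v^\top(\bar\Delta_L-\delta_\star)|\lesssim h^{s+1}$.

*Step 2: the fluctuations.* We show by induction that $\|\operatorname{Cov}(\Delta_\ell)\|\lesssim1/n$. This is trivial for $\ell=0$. Suppose that it holds for $\ell-1$. The independent copies $\delta^1,\dots,\delta^p$ of $\Delta_{\ell-1}$ then satisfy
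$$
\mathbb E|\delta^i|^2\le|\bar\Delta_{\ell-1}|^2+d\,\|\operatorname{Cov}(\Delta_{\ell-1})\|\lesssim\sigma^2.
$$
Fix a unit vector $w$. Let $I$ be the batch used at this step, and let $\pi(\delta^1,\dots,\delta^p):=\mathbb E[w^\top\Delta_\ell\mid\delta^1,\dots,\delta^p]$. Then
$$
w^\top(\Delta_\ell-\bar\Delta_\ell)=w^\top A\,\mathbb E_I[X(\tau-\mathbf 1\{U\le0\})]+\zeta'+(\pi-\mathbb E\pi).\tag{10}
$$
Here $\zeta'$ is the conditionally centered average, over $I$, of $-w^\top AX$ times the difference between the braces in (1) and $\mathbf 1\{U\le0\}-\tau$. By (6), Lemma 9 and independence,
$$
n\,\mathbb E\zeta'^2\lessapprox\Gamma^2\sigma+\sum_{j=1}^ph^{1-2j}\prod_{i=1}^j\mathbb E|\delta^i|^2\lessapprox\Gamma^2\sigma .
$$

The function $\pi$ is affine in each argument. By (4), its linear term has a coefficient vector of norm $\lessapprox\sigma^{1/2}$. Its term of degree $j\ge2$ is a multilinear form of operator norm $O(h^{3/2-j})$. Hence
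$$
\mathbb E|\nabla_{\delta^i}\pi|^2\lessapprox\sigma+\sum_{j=2}^ph^{3-2j}\sigma^{2j-2}\lessapprox\sigma.
$$
The Efron–Stein inequality gives
$$
\operatorname{Var}\pi\le\|\operatorname{Cov}(\Delta_{\ell-1})\|\sum_{i=1}^p\mathbb E|\nabla_{\delta^i}\pi|^2\lessapprox\sigma/n .
$$
The first term of (10) has variance $O(1/n)$, and $\Gamma^2\sigma\le\varepsilon^{7/4}$. This closes the induction.

Finally, take $\ell=L$ and $w=v$ in (10). Replacing $A$ by $J^{-1}$ in the first term adds an error with second moment $\lessapprox\sigma/n$. The total remainder has second moment $\lessapprox\varepsilon^{7/4}/n$, and hence at most $\varepsilon/n$ for large $n$. $\square$

*Proof of Theorem 1.* We have $\theta_0+\Delta_L-\theta_\star=\Delta_L-\delta_\star$. Apply Propositions 4–6 to each of the $N$ relabelings. By Markov's inequality, each remainder satisfies $|\zeta|\le\varepsilon^{1/4}n^{-1/2}$, except with probability at most $\varepsilon^{1/2}$. We take a union bound over the relabelings.

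Each batch is used in the last step exactly once. The linear terms therefore average to the mean over $Nm$ observations, which differs from the mean over all $n$ observations by $O(1/n)$ in $L^2$. Since $h^2\lesssim d/(n\log n)$, the theorem follows for $d\ge n^{1/4}$.

For smaller $d$, the appended features are centered and independent of $(X,Y)$. The enlarged matrix $J$ is block diagonal, so the linear term is unchanged. In this case $h^{s+1}\lesssim n^{-9/16}$, which is absorbed by $n^{-1/2-c}$. $\square$

## B Proofs of the Lower Bounds

**Control of the likelihood ratio.** For a symmetric matrix $0\preceq C\preceq I_n$, let $(u,u')$ be jointly Gaussian, with $\mathcal N(0,I_n)$ marginals and cross-covariance $C$. For a real function $\mathcal L$ with $\mathbb E\mathcal L(u)^2<\infty$, put
$$
\mathcal S_{\mathcal L}(C):=\mathbb E[\mathcal L(u)\mathcal L(u')].
$$

**Lemma 10.** *Let $C$ be random, with a law invariant under orthogonal conjugation, and let $r:=|Ce_1|$. Then $\mathbb E\,\mathcal S_{\mathcal L}(C)\le\mathbb E\,\mathcal S_{\mathcal L}(rI_n)$.*

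*Proof.* By (T5), it suffices to show that the self-adjoint operator $\mathbb E[C^{\otimes j}]$ on symmetric $j$-tensors has all eigenvalues at most $\mathbb Er^j$.

Let $H\ne0$ be an eigenvector with eigenvalue $\lambda$. Choose a unit vector $x$ maximizing $|\langle H,x^{\otimes j}\rangle|$. The maximum is positive because $H$ is symmetric. Then
$$
|\lambda|\,|\langle H,x^{\otimes j}\rangle|=|\mathbb E\langle H,(Cx)^{\otimes j}\rangle|\le\mathbb E|Cx|^j\;|\langle H,x^{\otimes j}\rangle| .
$$
By invariance, $|Cx|$ has the law of $r$. $\square$

*Proof of Proposition 7. Step 1.* Give $\beta$ the prior $\mathcal N(0,I_k/n)$ under both hypotheses. Stack the observations, so that $Y=\mathbf Z\beta+u$ with $\mathbf Z\in\mathbb R^{n\times k}$. The likelihood ratio for $(T,\mathbf Z,\beta,u)$ is
$$
\mathcal L_T(u)=\prod_{i=1}^n(1+T_ia(u_i)).
$$
The likelihood ratio for the observed data is its conditional mean given $(T,\mathbf Z,Y)$ under the null.

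Under the null, let $u'$ be a conditionally independent copy of $u$ given the data. Given $(T,\mathbf Z)$, the pair $(u,u')$ is Gaussian with standard marginals and cross-covariance
$$
C=\operatorname{Cov}(\mathbb E[u\mid Y,\mathbf Z]\mid\mathbf Z)=(I_n+\mathbf Z\mathbf Z^\top/n)^{-1}.
$$
This matrix is independent of $T$ and satisfies the hypothesis of Lemma 10.

Let $\Upsilon(r):=\mathbb E[a(g)a(g')]$, where $g$ and $g'$ are standard normal with correlation $r$. Since $\mathbb Ea(g)=0$ and $T_i^2=1$, the chi-square divergence between the two mixtures satisfies
$$
1+\chi^2=\mathbb E\,\mathcal S_{\mathcal L_T}(C)\le\mathbb E\,(1+\Upsilon(r))^n.\tag{11}
$$

*Step 2.* By condition 2, $|\Upsilon(r)|\le k/(8n)$. For $r\in[0,1]$ we have $\omega^2+\omega'^2+2r\omega\omega'\ge(1-r)(\omega^2+\omega'^2)$. Condition 1 therefore gives
$$
|\Upsilon(r)|=\Big|\iint e^{-(\omega^2+\omega'^2+2r\omega\omega')/2}\mu(d\omega)\mu(d\omega')\Big|\le e^{-(1-r)\Omega^2}.
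$$

*Step 3.* Let $Z_1$ be the first row of $\mathbf Z$. Since $C^2\preceq C$,
$$
1-r^2\ge e_1^\top(I_n-C)e_1\ge\frac{|Z_1|^2/n}{1+\|\mathbf Z\|^2/n}.
$$
By (T4), we have $|Z_1|^2\ge k/4$ and $\|\mathbf Z\|\le3\sqrt n$, except with probability at most $2e^{-k/4}$. When both hold, $1-r\ge k/(80n)$, so $|\Upsilon(r)|\le n^{-2}$. Substituting in (11),
$$
\chi^2\le e^{1/n}-1+2e^{-k/4}e^{k/8}\le2/n+2e^{-k/8}.
$$
The prior puts mass at most $e^{-k/2}$ on $|\beta|>2\sqrt{k/n}$. The two worst-case error probabilities of any test therefore sum to at least $1-\sqrt{\chi^2}-2e^{-k/2}$. This is at least $1/2$ for $n\ge k\ge40$. $\square$

**Separation of the coefficients.** Let $h_0:=1/\Omega$. Fix a real even Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform is supported in $\{1\le|\omega|\le2\}$.

*Proof of Theorem 2.* First take $a=0$ and $\beta=0$, and compare $Y=u$ with $Y=u+T/(2\sqrt n)$. The Kullback–Leibler divergence between the two samples is $1/8$. By Pinsker's inequality, every estimator has error at least $1/(4\sqrt n)$ with probability at least $3/8$ under one of them.

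It remains to treat the case where the second term of $r_{n,d}$ is the larger one. Then $d\ge n^{1/3}$, so $k\ge40$. Let $z$ be the standard normal $\tau$-quantile, and set
$$
a(u):=h_0^s\Big[\varphi'\Big(\frac{u-z}{h_0}\Big)+\varphi'\Big(\frac{u+z}{h_0}\Big)\Big].
$$
This function is odd. Its spectral measure is supported in $\{|\omega|\ge\Omega\}$ and has total variation $O(h_0^s)=o(1)$. Since $s\ge1/2$,
$$
\mathbb Ea(g)^2\lesssim h_0^{2s+1}\le h_0^2=\frac k{160\,n\log n}.
$$
So Proposition 7 applies for large $n$. By scaling, the densities $\phi(1\pm a)$ satisfy the smoothness bounds of Assumption 2 with a constant independent of $n$ and $d$.

Integration by parts gives
$$
\gamma:=\int_{-\infty}^za\phi=h_0^{s+1}\big\{\phi(z)[1+\varphi(2z/h_0)]+O(h_0)\big\}\ge\tfrac12\phi(z)h_0^{s+1}.
$$
Here $\varphi(2z/h_0)$ equals one if $z=0$ and tends to zero otherwise.

Let $q_\pm$ be the $\tau$-quantile of $\phi(1\pm a)$. The corresponding distribution function equals $\tau\pm\gamma$ at $z$, and the density lies between $\phi/2$ and $1$. It follows that $q_+\le z-\gamma$, $q_-\ge z+\gamma$, and $q_\pm\to z$. In particular, the density at $q_\pm$ is at least $\phi(z)/4$.

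The conditional $\tau$-quantile of $Y$ is
$$
\frac{q_++q_-}2+\frac{q_+-q_-}2\,T+Z^\top\beta ,
$$
which is linear in $X$. Thus all the laws considered belong to $\mathcal P_d$ when $B\ge B_0$. We have $\theta_{\star,2}=0$ under $\mathbb P_{\beta,0}$ and $\theta_{\star,2}\le-\gamma$ under $\mathbb P_{\beta,a}$. Applying Proposition 7 to the test $\mathbf 1\{|\hat t|\ge\gamma/2\}$ proves the theorem. $\square$

*Proof of Proposition 8.* For both losses, $\rho'$ is odd, nondecreasing, bounded and $1$-Lipschitz. Put $\gamma:=\mathbb E[\rho'(g)a(g)]$. The function
$$
q\mapsto\int\rho'(u-q)\phi(u)(1\pm a(u))\,du
$$
is strictly decreasing and $1$-Lipschitz, changes sign, and equals $\pm\gamma$ at zero. If $\gamma\ne0$, its roots $q_\pm$ have opposite signs and satisfy $|q_\pm|\ge|\gamma|$. Hence $|\theta_2^\rho|=|q_+-q_-|/2\ge|\gamma|$, while $\theta_2^\rho=0$ when $a=0$. By Proposition 7, it suffices to find an admissible $a$ with $|\gamma|$ of the stated order.

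For the Huber loss, take
$$
a(u):=\alpha\Big[\varphi''\Big(\frac{u-1}{h_0}\Big)-\varphi''\Big(\frac{u+1}{h_0}\Big)\Big],\qquad\alpha:=c\sqrt{\frac k{nh_0}} .
$$
Then $\alpha\to0$ and $\mathbb Ea(g)^2\lesssim\alpha^2h_0$, so $a$ is admissible for small $c$. The distributional second derivative of $\rho'\phi$ is a bounded function plus point masses $\phi(1)$ at $-1$ and $-\phi(1)$ at $1$. Two integrations by parts give
$$
\gamma=2\alpha h_0^2\,(-\phi(1)+O(h_0)),
$$
which has order $(d/n)^{5/4}(\log n)^{-3/4}$.

For the log-cosh loss, take $a(u):=\alpha\sin(\Omega u)$ with $\alpha:=\sqrt{k/(8n)}$. This function is admissible. Shift the contour of integration to $\operatorname{Im}u=\pi$. We cross one pole of $\tanh$, at $i\pi/2$, with residue one. Therefore
$$
\int\tanh(u)\phi(u)e^{i\Omega u}du=2\pi i\,\phi(i\pi/2)\,e^{-\pi\Omega/2}+O(e^{-\pi\Omega}).
$$
Since $\phi(i\pi/2)>0$ and $\Omega\to\infty$, taking imaginary parts gives $\gamma\gtrsim\alpha e^{-\pi\Omega/2}$. $\square$

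## C Technical Tools

A random vector $W$ has sub-Gaussian norm at most $b$ if $\mathbb E\exp((w^\top W)^2/b^2)\le2$ for every unit vector $w$. Facts (T1), (T3) and (T4) are standard concentration bounds; see Vershynin (2018).

**(T1)** If $W\in\mathbb R^d$ has sub-Gaussian norm at most $b$, then $\mathbb P(|W|>Cb\sqrt{d+t})\le e^{-t}$ and $(\mathbb E|W|^q)^{1/q}\le Cb\sqrt{d+q}$. An average of $m$ independent centered vectors of this kind has sub-Gaussian norm at most $Cb/\sqrt m$.

**(T2)** Let $(\chi_i,X_i)$ be i.i.d., where each $\chi_i$ is a $1$-Lipschitz function with $\chi_i(0)=0$. Let $\epsilon_i$ be independent uniform signs. For $q\ge1$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\Big\|\sup_{|\delta|\le r}\Big|\frac1m\sum_{i=1}^m\chi_i(X_i^\top\delta)-\mathbb E\chi_1(X_1^\top\delta)\Big|\Big\|_{L^q}\le4r\,\Big\|\,\Big|\frac1m\sum_{i=1}^m\epsilon_iX_i\Big|\,\Big\|_{L^q}.
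$$

**(T3)** Let $W_i$ be i.i.d. symmetric $d\times d$ matrices with $\|W_i\|\le b_1$ and $\|\mathbb EW_i^2\|\le b_2$. With probability at least $1-2de^{-t}$,
$$
\Big\|\frac1m\sum_{i=1}^mW_i-\mathbb EW_1\Big\|\le C\Big(\sqrt{b_2t/m}+b_1t/m\Big).
$$

**(T4)** If $W\sim\mathcal N(0,I_k)$, then $\mathbb P(|W|^2<k/4)\le e^{-k/4}$ and $\mathbb P(|W|>2\sqrt k)\le e^{-k/2}$. If $\mathbf Z$ is an $n\times k$ standard Gaussian matrix with $k\le n$, then $\mathbb P(\|\mathbf Z\|>3\sqrt n)\le e^{-n/2}$.

**(T5)** For every real $\mathcal L\in L^2(\mathcal N(0,I_n))$, the Hermite expansion gives symmetric $j$-tensors $H_j$ such that
$$
\mathcal S_{\mathcal L}(C)=\sum_{j\ge0}j!\,\langle H_j,C^{\otimes j}H_j\rangle\quad\text{for all }0\preceq C\preceq I_n
$$
(Janson, 1997, Chapters 3 and 4).

**Lemma 11.** *Let $S$ be a sum of $m$ independent centered vectors in $\mathbb R^2$, each with sub-Gaussian norm $O(m^{-1/2})$. Let $S'\sim\mathcal N(0,V')$ with $\|V'\|\lesssim1$. Suppose that $f\in C^3(\mathbb R^2)$ has second and third derivatives bounded by $\lambda(1+|y|)^q$ for a fixed $q$. Then*
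$$
|\mathbb Ef(S)-\mathbb Ef(S')|\lesssim\lambda\big(m^{-1/2}+\|\operatorname{Cov}(S)-V'\|\big).
$$

*Proof.* Following Lindeberg, replace the summands one at a time by independent Gaussian vectors with the same covariance. All intermediate sums have bounded moments of each fixed order. A third-order Taylor expansion shows that each replacement changes the expectation by $O(\lambda m^{-3/2})$.

It remains to compare two Gaussian laws. Let $V_t:=t\operatorname{Cov}(S)+(1-t)V'$ and $S_t\sim\mathcal N(0,V_t)$. Gaussian integration by parts gives
$$
\frac d{dt}\mathbb Ef(S_t)=\tfrac12\,\mathbb E\langle\nabla^2f(S_t),\operatorname{Cov}(S)-V'\rangle .
$$
Integrating over $t\in[0,1]$ completes the proof. $\square$
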